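# Straight Flows and Deterministic Couplings: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsimpos and Marzouk characterized the linear interpolants that induce straight flows. The equation $\nabla\cdot(\rho_t\Pi_t)=0$ forces the endpoint coupling to be deterministic, and a deterministic coupling satisfies the equation under a condition on its Jacobian. We give a short, self-contained proof. For a Lipschitz velocity field, the converse needs only the fact that the identity plus a contraction is injective, and the Jacobian condition is superfluous. With no regularity of the velocity, the Jacobian condition, read as a condition on eigenvalues, suffices because a polynomial that is constant on an interval is constant. Neither argument uses a global inversion theorem, and this also repairs a step of the original proof.

## 1 Introduction

Flow matching, rectified flow and stochastic interpolants [LCB+23, LGL23, AVE23] turn a pair of random vectors $X\sim\mu_0$, $Y\sim\mu_1$ into a sampler. One joins them by the segment $X_t=(1-t)X+tY$ and integrates the mean velocity $v_t(x)=\mathbb E[Y-X\mid X_t=x]$. When the resulting trajectories are lines traversed at constant speed, one Euler step is exact.

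Tsimpos and Marzouk [TM25] express this property as $\nabla\cdot(\rho_t\Pi_t)=0$, where $\rho_t$ is the density of $X_t$ and $\Pi_t$ is the conditional covariance of $Y-X$. Their main theorem [TM25, Theorem 5] says that the equation implies $Y=T(X)$ for some map $T$, and that the converse holds under a spectral condition on $\nabla T$. The converse is the harder half, because it is a global statement:

> *Why can segments that start at different points not cross later?*

Liu, Gong and Liu [LGL23] identified straightness with the absence of crossings. Later work excludes crossings through conditions that make $(1-t)\,\mathrm{id}+tT$ globally injective. Bansal et al. [BRRS24] use a positive definite Jacobian and global inversion, and Pham et al. [PRRS26] bound the rotation of chords. The sequel to [TM25] restates the theorem for injective $T$ with positive semidefinite Jacobian [TSM26, §2.1]. The proof in [TM25] relies on an injectivity statement from [MRZ25], which does not hold in the generality claimed (Example 4).

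**Contributions.**

1. *A converse without Jacobians.* If $v$ is Lipschitz in space, vanishing of $\Pi$ at one time implies vanishing at all times within a fixed distance. Nothing about $T$ is used.
2. *A converse without regularity of $v$.* Under the support assumption of [TM25] and the spectral condition, one volume computation excludes crossings.
3. *Necessity in one display.* Here the idea, testing against the field $x$, is that of [TM25]. Rescaling the test field, as in [LOX26, §2], removes their integrability lemma and their moment assumption on $\Pi_t$.

**Scope and implications.** The first two arguments are independent, and each settles the converse in its own setting. No lemma of [TM25] is used. Beyond basic probability, the proof of the theorem cites only the area formula, and only in the second argument.

## 2 Main results

### 2.1 Preliminaries

Let $(X,Y)\sim\gamma$ be square-integrable random vectors in $\mathbb R^d$. Put $V=Y-X$, $X_t=X+tV$ and $\mu_t=\operatorname{Law}(X_t)$ for $t\in[0,1]$, and define
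$$
v_t(x)=\mathbb E[V\mid X_t=x],\qquad \Pi_t(x)=\operatorname{Cov}(V\mid X_t=x).
$$
The coupling is *deterministic* if $Y=T(X)$ almost surely for a Borel map $T$. Equivalently, $\gamma=(\mathrm{id}\times T)_\sharp\mu_0$, and then $T_\sharp\mu_0=\mu_1$.

We read $\nabla\cdot(\rho_t\Pi_t)=0$ in distributions on $\mathbb R^d$:
$$
\mathbb E\big[\nabla\Phi(X_t):\Pi_t(X_t)\big]=0\qquad\text{for all }\Phi\in C_c^\infty(\mathbb R^d;\mathbb R^d).\tag{1}
$$
This is how the proof in [TM25] uses the equation, and it makes sense even without densities.

Call a time $t$ *monokinetic* if $V$ is almost surely a Borel function of $X_t$. That function is then $v_t$. Since
$$
\mathbb E\operatorname{Tr}\Pi_t(X_t)=\mathbb E\,\|V-v_t(X_t)\|^2<\infty,\tag{2}
$$
a time $t$ is monokinetic exactly when $\Pi_t(X_t)=0$ almost surely, and then (1) holds. Time $0$ is monokinetic exactly when the coupling is deterministic.

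### 2.2 Characterization of affine processes

In this language, the converse becomes a propagation statement.

> **Problem:** Show that if time $0$ is monokinetic, then every $t\in[0,1]$ is.

We solve it under either of two assumptions.

**Assumption A.** There is $L>0$ such that each $v_t$ has a version that is $L$-Lipschitz on $\operatorname{supp}\mu_t$.

**Assumption B.** There is a compact set $D$ such that each $\mu_t$ has a density that is positive on $D$ and zero elsewhere.

Assumption B is part of the standing Assumption 1 of [TM25]. That paper also differentiates $v$ throughout $[0,1]\times D$, without listing a hypothesis for doing so. Assumption A holds whenever $v$ is $C^1$ there, and the Lipschitz bound is an explicit standing hypothesis of the sequel [TSM26, Definition 1.1].

**Theorem 1.**

1. *If (1) holds at time $t$, then $t$ is monokinetic. In particular, if (1) holds at $t=0$, the coupling is deterministic. Under Assumption B one may take $T:D\to D$.*
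2. *Under Assumption A, every deterministic coupling satisfies (1) for all $t\in[0,1]$.*
3. *Under Assumption B, suppose that $Y=T(X)$, where $T$ is $C^1$ on $D$ and $\nabla T(x)$ has no negative real eigenvalue for any $x\in D$. Then (1) holds for all $t\in[0,1]$.*

The proof is in Appendix A. Part 2 restarts the process at a monokinetic time $s$, using $X_t=X_s+(t-s)v_s(X_s)$. This is the classical continuation argument for characteristics of the inviscid Burgers equation, applied to the conditional velocity. Part 3 uses Milnor's observation that $\int\det(I+t\nabla u)$ is a polynomial in $t$ [Mil78, Rog80]. It then obtains injectivity almost everywhere by comparing volumes, as Ciarlet and Nečas do [CN87].

**Relation to [TM25, Theorem 5].** Part 1 is its forward implication, under weaker hypotheses. Its converse is printed for Jacobians with "no zero or negative singular values". Singular values are never negative, and the result invoked in that proof [MRZ25, Theorem 3.4] assumes that no *eigenvalue* lies in $(-\infty,0]$. We take this to be the intended condition, and part 3 then gives the converse with no added hypothesis.

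Read literally, the printed condition says only that $\nabla T$ is invertible. Part 2 proves that version when $v$ is $C^1$, and it also contains the converse in [TSM26]. Example 5 shows that the literal version fails under Assumption B alone.

### 2.3 Straight flows and the balance law

The next two statements connect Theorem 1 to the flow. They are not used in its proof.

Call $v$ *regular* if it has a version in $C^1([0,1]\times\mathbb R^d)$ with bounded spatial gradient. Under Assumption B, a field that is $C^1$ on $[0,1]\times D$ becomes regular after a cutoff. A regular field has a flow of diffeomorphisms, defined by $\partial_t\phi_t=v_t\circ\phi_t$ and $\phi_0=\mathrm{id}$.

**Corollary 2.** *Let $v$ be regular. Then $t\mapsto\phi_t(x)$ is affine for every $x\in\operatorname{supp}\mu_0$ if and only if the coupling is deterministic.*

The balance law $\rho_tD_tv_t+\nabla\cdot(\rho_t\Pi_t)=\rho_ta_t$ of [TM25, Lemma 3] follows from one differentiation, without the continuity and momentum equations. For a general process, define $v_t$ and $\Pi_t$ with $\dot X_t$ in place of $V$. Put $a_t(x)=\mathbb E[\ddot X_t\mid X_t=x]$ and $D_t=\partial_t+v_t\cdot\nabla$.

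**Proposition 3.** *Let $(X_t)$ have paths in $W^{2,2}$, with $\mathbb E\int_0^1(\|\dot X_t\|^2+\|\ddot X_t\|)\,dt<\infty$ and $v$ regular. For each $\Phi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and almost every $t$,*
$$
\mathbb E\big[(\nabla\Phi:\Pi_t)(X_t)\big]=\mathbb E\big[\Phi(X_t)\cdot(D_tv_t-a_t)(X_t)\big].
$$
*For an affine process this holds for every $t$, with $a_t=0$.*

In particular, (1) hides no boundary condition in the classical setting. Suppose that $v$ is regular and that Assumption B holds with $D$ the closure of its interior. If the equation holds in that interior, then $D_tv_t=0$ there, hence on $D$, and (1) follows for all $\Phi$.

### 2.4 The role of the Jacobian condition

In both examples we identify $\mathbb R^2$ with $\mathbb C$.

**Example 4.** The spectral condition alone does not give injectivity, even on a convex set. Let $T(z)=z^3$ on the rectangle $[\tfrac12,2]\times[-2,2]$. The eigenvalues $3z^2$ and $3\bar z^2$ of $\nabla T$ avoid $(-\infty,0]$, yet $T(1\pm i\sqrt3)=-8$. This contradicts [MRZ25, Lemma 3.1], whose proof applies the mean value theorem to a vector-valued function, and on which [MRZ25, Theorem 3.4] rests. Part 3 of Theorem 1 takes the missing global information from the fixed support.

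**Example 5.** Let $X$ be uniform on the closed unit disc, and let $Y=T(X)$ with $T(z)=e^{2\pi i|z|^2}z$. This map is a smooth diffeomorphism of the disc, so all singular values of $\nabla T$ are positive. Assumption B holds, but (1) fails at $t=\frac12$. The verification is in Appendix A.

## 3 Discussion

Equation (1) says exactly that position determines velocity, and a deterministic coupling says the same at time $0$. A Lipschitz bound carries this property forward in steps of fixed length. A fixed support and a nonnegative Jacobian determinant carry it forward because they leave no volume for overlaps.

**Limitations.** Assumption 1 of [TM25] also asks that flow trajectories be $C^2$ in time. We never use this clause, and we do not claim it for Example 5. We do not decide whether it could replace Assumption A under the literal "singular values" wording.

**Open directions.**

- *Weaker regularity.* Does part 2 hold for velocity fields with only Sobolev regularity in space?
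- *Stability.* Under Assumption A, how small must $\mathbb E\operatorname{Tr}\Pi_t(X_t)$ be when $\mathbb E\operatorname{Tr}\Pi_0(X_0)$ is small?

**Outlook.** One round of rectified flow produces a deterministic coupling, which need not be straight [PRRS26]. By part 2, whenever it is not, the exact velocity field of the second round cannot be uniformly Lipschitz. This may matter when choosing regularity hypotheses for iterated rectification.

## Appendix A. Proofs

### A.1 Notation

We write $A:B=\operatorname{Tr}(A^\top B)$, and $|K|$ for the Lebesgue measure of $K$. A map is $C^1$ on a compact set if it is the restriction of a $C^1$ map on a neighborhood.

The *area formula* [EG92, §3.3] states that, for Lipschitz $f:\mathbb R^d\to\mathbb R^d$ and measurable $K\subset\mathbb R^d$,
$$
\int_K|\det\nabla f(x)|\,dx=\int_{\mathbb R^d}\#\{x\in K:f(x)=y\}\,dy .
$$

### A.2 Proof of Theorem 1

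**Part 1.** Fix $\Phi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $\Phi(x)=x$ near $0$. Applying (1) to $R\,\Phi(\cdot/R)$ gives
$$
0=\mathbb E\big[\nabla\Phi(X_t/R):\Pi_t(X_t)\big]\xrightarrow[R\to\infty]{}\mathbb E\operatorname{Tr}\Pi_t(X_t).
$$
The convergence is dominated by a multiple of $\operatorname{Tr}\Pi_t(X_t)$, since $\Pi_t$ is positive semidefinite. By (2), $V=v_t(X_t)$ almost surely. At $t=0$ this says $Y=T(X)$ with $T=\mathrm{id}+v_0$. Under Assumption B, $Y\in D$ almost surely, so changing $T$ on a $\mu_0$-null set makes it $D$-valued. $\square$

**Part 2.** Let $s$ be monokinetic, and let $t\in[0,1]$ satisfy $|t-s|<1/L$. Then $X_t=F(X_s)$ almost surely, where $F=\mathrm{id}+(t-s)v_s$ on $\operatorname{supp}\mu_s$. Since
$$
\|F(x)-F(x')\|\ge\big(1-L|t-s|\big)\,\|x-x'\|,
$$
$F$ has a continuous inverse on its closed image. Hence $V=v_s(F^{-1}(X_t))$ almost surely, and $t$ is monokinetic. Starting from $s=0$, finitely many such steps reach any $t\in[0,1]$. $\square$

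**Part 3.** Using a cutoff, extend $u=T-\mathrm{id}$ from a neighborhood of $D$ to a compactly supported $C^1$ map on $\mathbb R^d$, which is then Lipschitz. Put $T_t=\mathrm{id}+tu$. By Assumption B, all the $\mu_t$ have the same compact support $K\subset D$. Since $T_t$ is continuous and pushes $\mu_0$ to $\mu_t$, we have $T_t(K)=K$. Thus
$$
N_t(y)=\#\{x\in K:T_t(x)=y\}
$$
is at least $1$ on $K$ and vanishes elsewhere.

For $x\in K$, the determinant of $\nabla T_t(x)=(1-t)I+t\nabla T(x)$ equals $1$ at $t=0$. It has no zero in $(0,1)$, because $-(1-t)/t$ is not an eigenvalue of $\nabla T(x)$. It is therefore nonnegative on $[0,1]$, and the area formula gives
$$
\int_K N_t(y)\,dy=\int_K\det\big(I+t\nabla u(x)\big)\,dx,\qquad t\in[0,1].
$$
The right side is a polynomial in $t$. When $t\operatorname{Lip}(u)<1$, the map $T_t$ is injective and the left side equals $|K|$. So both sides equal $|K|$ for every $t\in[0,1]$.

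It follows that $N_t=1$ Lebesgue-almost everywhere on $K$, hence $\mu_t$-almost everywhere. For $\mu_t$-almost every $y$, the conditional law of $X$ given $X_t=y$ is carried by $K\cap T_t^{-1}(y)$, which is a single point. Since $V=u(X)$, we conclude that $\Pi_t(X_t)=0$ almost surely. $\square$

### A.3 Remaining proofs

**Proof of Corollary 2.** Suppose the coupling is deterministic. By parts 1 and 2 of Theorem 1, every $t$ is monokinetic, so
$$
v_t\big(x+tv_0(x)\big)=v_0(x)
$$
for $\mu_0$-almost every $x$. By continuity this holds on $\operatorname{supp}\mu_0$. For such $x$, the line $x+tv_0(x)$ solves the ODE and so equals $\phi_t(x)$.

For the other direction, we first recall why $\phi_1(X)\sim\mu_1$, a standard fact [LGL23]. Given $f\in C_c^\infty(\mathbb R^d)$, the function $f_t=f\circ\phi_1\circ\phi_t^{-1}$ is $C^1$ with compact support in $[0,1]\times\mathbb R^d$, and $D_tf_t=0$. Conditioning on $X_t$ gives
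$$
\tfrac{d}{dt}\,\mathbb Ef_t(X_t)=\mathbb E\big[(D_tf_t)(X_t)\big]=0,
$$
so $\mathbb Ef(\phi_1(X))=\mathbb Ef(Y)$.

If the trajectories are affine, then $\phi_1(X)=X+v_0(X)=\mathbb E[Y\mid X]$. Comparing second moments, in the spirit of [PRRS26, Lemma 2.1], gives
$$
\mathbb E\|Y-\phi_1(X)\|^2=\mathbb E\|Y\|^2-\mathbb E\|\phi_1(X)\|^2=0.\qquad\square
$$

**Proof of Proposition 3.** The function $g(t)=\Phi(X_t)\cdot(\dot X_t-v_t(X_t))$ is absolutely continuous and has mean zero for every $t$. With all fields evaluated at $X_t$,
$$
g'(t)=(\nabla\Phi\,\dot X_t)\cdot(\dot X_t-v_t)+\Phi\cdot\big(\ddot X_t-\partial_tv_t-(\dot X_t\cdot\nabla)v_t\big).
$$
This is bounded in absolute value by $C(1+\|\dot X_t\|^2+\|\ddot X_t\|)$, so Fubini's theorem gives $\mathbb Eg'(t)=0$ for almost every $t$. Conditioning on $X_t$ yields the identity. For an affine process, $\mathbb Eg'(t)$ is continuous by dominated convergence, so it vanishes for every $t$. $\square$

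**Verification of Example 5.** The variable $S=|X|^2$ is uniform on $[0,1]$. Given $S$, the law of $X_t$ is rotation invariant, and
$$
|X_t|^2=h_t(S),\qquad h_t(s)=s\big(1-4t(1-t)\sin^2\pi s\big).
$$
The analytic function $h_t$ maps $[0,1]$ onto itself and has finitely many critical points there. Hence $\mu_t$ is equivalent to Lebesgue measure on the disc, which is Assumption B.

The function $h_{1/2}(s)=s\cos^2\pi s$ already maps $[\frac12,1]$ onto $[0,1]$. So the law of $X_{1/2}$ given $S>\frac12$ is equivalent to Lebesgue measure on the disc, while its law given $S<\frac12$ is absolutely continuous. These two laws are not mutually singular. Therefore $X$ is not a function of $X_{1/2}$, and neither is $V=2(X_{1/2}-X)$. By part 1 of Theorem 1, (1) fails at $t=\frac12$. $\square$
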